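\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\gs}{g_{\mathrm s}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\sY}{\mathsf Y}
\newcommand{\CB}{\mathcal B}
\newcommand{\CD}{\mathcal D}
\newcommand{\CI}{\mathcal I}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CO}{\mathcal O}
\newcommand{\CP}{\mathcal P}
\newcommand{\CR}{\mathcal R}

\title{Large $N$ Instantons Without a Spectral Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

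\begin{document}
\maketitle

\begin{abstract}
In solvable matrix models, the growth of the $1/N$ expansion is attributed to eigenvalues and anti-eigenvalues tunneling on a spectral curve. This work proves the relation between instantons and large genus with no use of solvability. It treats any number of hermitian matrices with a single-trace quartic interaction, at small 't~Hooft coupling, provided the saddles of least action are finitely many, nondegenerate, of one sign, and separated in action from all others. The free energies then have a complete large-genus expansion, given by the Feynman diagrams around those saddles, which may be non-abelian. This follows from a large-order formula with one instanton and one anti-instanton term, valid uniformly for complex $N$. Examples include matrix $\phi^4$ theory on finite lattices at large mass, and the massive three-matrix Yang--Mills model, whose large-genus behavior is governed by a fuzzy sphere.
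\end{abstract}

\tableofcontents

\section{Introduction and Summary}

The genus-$g$ free energies $F_g(t)$ of a large $N$ matrix theory are expected to grow like $(2g)!$, at a rate set by effects of order $\e^{-N}$ \cite{Shenker}. In the one-matrix model those effects come from eigenvalue tunneling \cite{David}. Mari\~no, Schiappa and Weiss turned this into a precise formula for $F_g(t)$ at large $g$, which they derived from an assumed dispersion relation and tested numerically \cite{MSW}.

Since the expansion is even in the string coupling $\gs=t/N$, each instanton has a partner of opposite action \cite{GIKM}. Mari\~no, Schiappa and Schwick identified the partner as an \textit{anti-eigenvalue}, which tunnels on the second sheet of the spectral curve \cite{MSS}. They also observed that their amplitudes are integrals over supermatrices of size $(N+a|a)$. Both kinds of instanton were later argued to control ordinary perturbation theory at non-integer $N$ \cite{MS}, and the resulting transseries have been put in closed form \cite{Local,Global}.

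All of this rests on a spectral curve or a string equation. So do the extensions to solvable two-matrix models \cite{KK,EMMS}, and the rigorous results on large genus in, \textit{e.g.}, \cite{Kapaev,EGGGL,BEG}. A typical model with several matrices has neither. Its genus expansion is known to exist \cite{Maurel}, and constructive methods control the \textit{coupling} expansion of some matrix models uniformly in $N$ \cite{Rivasseau}. To our knowledge, however, the large-genus asymptotics has not been determined in any non-solvable matrix model. Is the picture of \cite{MSW,MSS} a property of large $N$ theories, or only of integrable ones?

We show that it does not need integrability. Consider $d$ hermitian matrices with action $V=\frac12\sum_i\Tr X_i^2-\Tr W(X)$, where $W$ is a homogeneous quartic. Suppose that its least-action saddles $x_\alpha$ satisfy the conditions (H1) and (H2) of subsection~\ref{sec:models}, which only concern the classical equations of motion. Theorem~\ref{thm:genus} states that, for small $t>0$,
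\begin{equation}\label{eq:intro}
F_g(t)\simeq\frac1\pi\sum_\alpha\sum_{k\ge0}\mu_{\alpha,k}(t)\,
\frac{\Gamma(2g-\frac52-k)}{A_\alpha(t)^{2g-\frac52-k}},\qquad g\to\infty .
\end{equation}
It also covers small complex $t$. The action $A_\alpha(t)$ and the coefficients $\mu_{\alpha,k}(t)$ are given by convergent sums of Feynman diagrams around $x_\alpha$. What tunnels is an irreducible tuple of $r\times r$ matrices, and $r$ need not be $1$. The exponent $5/2$ does not depend on $d$, $W$ or $r$.

At a fixed integer $N$, large orders follow from Laplace's method \cite{Lipatov}. Two obstacles separate this from \eqref{eq:intro}. First, the relevant $N$ is proportional to the order, and then planar diagrams overwhelm the instanton. Second, one has to extract coefficients of a polynomial in $N$, which requires control at \textit{complex} $N$. There the anti-instanton appears, although it vanishes for every actual matrix size. Theorem~\ref{thm:N} gives the required formula. Supermatrices of size $(N+a|a)$ are the means of proving it, since they compute the $a$-th derivative with respect to $N$.

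The paper is organized as follows. Section~\ref{sec:results} defines the instanton sectors and states the two theorems. Section~\ref{sec:bounds} bounds the Borel transform away from the real axis, for all complex $N$. Planar diagrams are removed there by a change of variables, an idea taken from free transport \cite{GS,Shcherbina,FG}. Section~\ref{sec:sing} identifies the leading singularity of each $N$-derivative, without any uniformity, and then recovers uniformity from section~\ref{sec:bounds} through Levinson's theorem. Section~\ref{sec:examples} contains examples, and appendix~\ref{app:count} the diagram counting.

Several questions remain open. We only treat the leading singularities, and claim neither endless continuation nor Borel summability at fixed $t$. The allowed range of $t$ depends on $W$, so critical points and infinite lattices are not reached. It would be interesting to know whether the mixed sectors of \cite{MSS} also survive in this generality.

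\section{The Large-Order Problem and Its Solution}\label{sec:results}

\subsection{Quartic Multi-Matrix Models and Their Instantons}\label{sec:models}

Let $X=(X_1,\dots,X_d)$ be hermitian $N\times N$ matrices, with $|X|^2=\sum_i\Tr X_i^2$. Let $W$ be a self-adjoint noncommutative polynomial, homogeneous of degree four, with $\Tr W\not\equiv0$. Constants $C,c>0$ may depend on $W$ and change from line to line. The normalized expansion of $\int\e^{-V/\gs}\dd X$ around $X=0$ is the formal series
\begin{equation}
Z(\gs,N)=\sum_{n\ge0}z_n(N)\gs^n,\qquad
z_n(N)=\frac1{n!}\int\frac{\dd X}{(2\pi)^{dN^2/2}}\,\e^{-|X|^2/2}\,(\Tr W)^n .
\end{equation}
The $z_n$ are polynomials, so $N$ may be complex. With $t=\gs N$,
\begin{equation}
\log Z=\sum_{g\ge0}\gs^{2g-2}F_g(t),\qquad F_g(t)=\sum_{h\ge1}f_{g,h}\,t^h .
\end{equation}
Here $f_{g,h}$ is a sum over connected ribbon graphs with genus $g$, $h$ faces and $n=2g-2+h\ge1$ vertices. One has $|f_{g,h}|\le C^nn^{2g}$ (appendix~\ref{app:count}), so all $F_g$ converge in a common disk. We remove the planar diagrams by setting
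\begin{equation}
\widetilde Z=\e^{-F_0(\gs N)/\gs^2}\,Z=\sum_{n\ge0}\tilde z_n(N)\,\gs^n .
\end{equation}
Exponentiating the bound on $f_{g,h}$ gives
\begin{equation}\label{eq:crude}
\deg\tilde z_k\le k,\qquad \tilde z_k(-N)=(-1)^k\tilde z_k(N),\qquad
|\tilde z_k(N)|\le(Cn)^k\quad\text{if } k,|N|\le n .
\end{equation}

Let $\omega$ be the supremum of $|\Tr W(X)|$ over $|X|=1$ and over all sizes. It is finite by Cauchy--Schwarz. Put $A_0=1/(16\omega)$. An \textit{instanton} is a tuple $x$ with $|x|^2=4A_0$ and $\Tr W(x)=A_0$. It maximizes $\Tr W$ on its sphere, and is a critical point of $V$ with $V(x)=A_0$. We assume:
\begin{itemize}
\item[(H1)] There is $0<\omega'<\omega$ such that, in every size, each critical value of $\Tr W$ on the sphere $|X|=1$ either equals $\omega$ or lies in $[-\omega',\omega']$.
\item[(H2)] Up to unitary conjugation, the instantons are $x_\alpha\oplus0$ for finitely many inequivalent tuples $x_\alpha$, of sizes $r_\alpha$ and without common kernel. In every size, the kernel of the Hessian of $V$ at $x_\alpha\oplus0$ is the tangent space of its orbit.
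\end{itemize}
Section~\ref{sec:examples} shows how to check these conditions. Each $x_\alpha$ is irreducible, because a sum of two nonzero tuples has $\Tr W\le\omega(|x'|^4+|x''|^4)<\omega|x|^4$. We often drop the label $\alpha$.

\subsection{The Instanton Sector at Complex $N$}

For an integer $N\ge r$, let $\CI_\alpha(\gs,N)$ be the formal Gaussian expansion of $(2\pi\gs)^{-dN^2/2}\int\e^{-V/\gs}\dd X$ around the orbit of $x_\alpha\oplus0$. We take the absolute value of the one-loop determinant. By Laplace's method, this orbit contributes to $z_n(N)$, at fixed $N$, the asymptotic series
\begin{equation}\label{eq:lipatov}
\frac1{2\pi}\int_0^\infty\frac{\dd\gs}{\gs^{n+1}}\,\CI_\alpha(\gs,N),
\end{equation}
integrated term by term. (Write $(\Tr W)^n/n!$ as a Cauchy integral over $\gs$, and expand at the joint saddle in either order \cite{Lipatov}.)

Split a fluctuation around $x\oplus0$ into its $r\times r$ corner $Y_0$, its off-diagonal columns $v_b\in\mathbb C^{dr}$ for $b>r$, and the remaining block $Y'$. The quadratic part of $V$ is
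\begin{equation}\label{eq:hess}
\tfrac12\langle Y_0,H_0Y_0\rangle+\sum_{b>r}v_b^*H_1v_b+\tfrac12|Y'|^2 ,
\end{equation}
where $H_0$ and $H_1\ge0$ do not depend on $N$. With a prime denoting omission of zero modes, define
\begin{gather}
\kappa=\frac{\det\sum_ix_i^2}{\det'H_1},\qquad
\gamma=\frac{\operatorname{vol}(\mathrm U(r)\cdot x)\prod_{i=0}^{r-1}i!}{(2\pi)^{(r^2-1)/2}\,|\det'H_0|^{1/2}},\\
p(N)=\frac{\gamma\,\kappa^{N-r}}{\prod_{i=0}^{r-1}\Gamma(N-i)},\qquad \beta=rN-\frac{r^2+1}2 .
\end{gather}

\begin{lemma}\label{lem:sector}
There are real numbers $c_{\ell,h}$ with $|c_{\ell,h}|\le C^\ell\ell^{\,\ell+1-h}$ such that
\begin{equation}\label{eq:sector}
\frac{\CI_\alpha}{Z}=p(N)\,\gs^{-\beta}\,\e^{-A_0/\gs}\exp\sum_{\ell\ge1}\sum_{h=0}^{\ell+1}c_{\ell,h}\,\gs^\ell N^h .
\end{equation}
\end{lemma}

The proof, with the Feynman rules for $c_{\ell,h}$, is in appendix~\ref{app:count}. Formula \eqref{eq:sector} defines $\CI_\alpha$ for complex $N$. We use it in two ways.

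\paragraph{Fixed 't~Hooft Coupling:}
Set $N=t/\gs$ and insert Stirling's series. Since $\ell^m\le m!\,\e^\ell$, the sums over $h$ at each order in $\gs$ converge in a common disk in $t$. We obtain
\begin{equation}
\frac{\CI_\alpha}Z=\gs^{1/2}\,\e^{-A_\alpha(t)/\gs}\sum_{k\ge0}\mu_{\alpha,k}(t)\,\gs^k ,
\end{equation}
where
\begin{equation}\label{eq:action}
A_\alpha(t)=A_0+rt(\log t-1)-t\log\kappa-\sum_{\ell\ge1}c_{\ell,\ell+1}t^{\ell+1},\qquad
\mu_{\alpha,0}(t)=\frac{\gamma\,t^{r^2/2}}{(2\pi)^{r/2}\kappa^r}\,\big(1+O(t)\big).
\end{equation}

\paragraph{Fixed $N$:}
Write
\begin{equation}\label{eq:aj}
\e^{-F_0(\gs N)/\gs^2}\,\CI_\alpha=p(N)\,\gs^{-\beta}\e^{-A_0/\gs}\sum_{j\ge0}a_j(N)\gs^j,\qquad
\sum_ja_j\gs^j=\exp\sum_{\ell\ge1}c_\ell(N)\gs^\ell .
\end{equation}
The exponent is that of \eqref{eq:sector} plus $\log\widetilde Z$, and its coefficients obey the same bound. Hence $|c_\ell(N)|\le C^\ell(|N|+\ell)^{\ell+1}$, and
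\begin{equation}\label{eq:expbound}
\sum_{\ell\le j}|c_\ell(N)\gs^\ell|\le|N|+2\qquad\text{if}\quad 2C|\gs|(|N|+j)\le1 .
\end{equation}
Cauchy's estimate gives $|a_j(N)|\le C^{j+1}j!\,\e^{2|N|}$. By Stirling's formula, $|1/\Gamma(z)|\le C^LL^{-\re z}$ whenever $L\ge1+|z|$. Use this with one $L$, of order $1+j+|N|$, for all the Gamma functions. The powers of $L$ cancel up to a bounded one, and
\begin{equation}\label{eq:term}
\left|\frac{p(N)\,a_j(N)}{\Gamma(\nu)}\right|\le C_1^{1+j+|N|}\qquad\text{for }|\nu-(j-\beta)|\le1 .
\end{equation}
Fix a small $\delta_0>0$, with $C_1\delta_0\le\frac12$ and $A_0+\delta_0<1/(16\omega')$. For $\varphi$ holomorphic near $[A_0,A_0+\delta_0]$, set
\begin{equation}\label{eq:J}
\CJ_N[\varphi]=\frac1{2\pi}\sum_\alpha\sum_{j\ge0}\frac{p(N)\,a_j(N)}{\Gamma(j-\beta)}\int_0^{\delta_0}\tau^{j-\beta-1}\varphi(A_0+\tau)\,\dd\tau .
\end{equation}
Each term is defined by analytic continuation in $\beta$, and is entire. For $\eta\le\delta_0$, split the integral at $\eta/2$ and integrate the Taylor series of $\varphi$ on the first piece. Then \eqref{eq:term} gives
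\begin{equation}\label{eq:Jbound}
|\CJ_N[\varphi]|\le\eta^{-C(1+|N|)}\sup\big\{|\varphi(s)|:\dist(s,[A_0,A_0+\delta_0])\le\eta\big\}.
\end{equation}
In particular
\begin{equation}
I_n(N)=\Gamma(n)\,\CJ_N[s^{-n}]
\end{equation}
is entire in $N$. It is a resummation of the dispersion integral: at fixed $N$,
\[
I_n(N)\simeq\frac1{2\pi}\sum_\alpha p(N)\sum_ja_j(N)\,\frac{\Gamma(n+\beta-j)}{A_0^{\,n+\beta-j}} .
\]

\subsection{Instantons and Anti-Instantons Govern Large Order}

\begin{theorem}\label{thm:N}
Assume {\rm(H1)} and {\rm(H2)}. There are $C,\delta>0$ such that, for all $n\ge1$ and all $N\in\mathbb C$,
\begin{equation}
\big|\,\tilde z_n(N)-I_n(N)-(-1)^nI_n(-N)\,\big|\le C\,\e^{C|N|}\,\frac{\Gamma(n)}{(A_0+\delta)^n}.
\end{equation}
\end{theorem}

The term $I_n(-N)$ is the anti-instanton. It vanishes for positive integer $N$, because $p(-N)$ does. For one matrix and fixed $N$, this structure was proposed in \cite{MS}. The error bound stays useful up to $|N|$ proportional to $n$, which is what the 't~Hooft limit requires.

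\begin{theorem}\label{thm:genus}
Assume {\rm(H1)} and {\rm(H2)}. There is $t_0>0$ such that the following holds for each fixed $t$ with $0<|t|<t_0$, and each $K\ge1$. If $|\arg t|\le\pi/2$ then, as $g\to\infty$,
\begin{equation}\label{eq:main}
F_g(t)=\frac1\pi\sum_\alpha\sum_{k<K}\mu_{\alpha,k}(t)\,\frac{\Gamma(2g-\frac52-k)}{A_\alpha(t)^{2g-\frac52-k}}
+O\!\left(\frac{\Gamma(2g-\frac52-K)}{\min_\alpha|A_\alpha(t)|^{2g}}\right).
\end{equation}
If $\pi/2<\arg t\le\pi$, the same holds after replacing each $\alpha$, in the sum and in the minimum, by $r_\alpha+1$ terms. These have actions $A_\alpha(t)-2\pi\ii mt$ and coefficients $(-1)^m\binom{r_\alpha}m\mu_{\alpha,k}(t)$, for $0\le m\le r_\alpha$.
\end{theorem}

The remaining quadrant follows by complex conjugation. In the proofs we rescale $W$ so that $A_0=1$ and $\omega=1/16$, and study the Borel transform
\begin{equation}
\CB(\zeta,N)=\sum_{n\ge1}\frac{\tilde z_n(N)}{\Gamma(n)}\,\zeta^n .
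\end{equation}

\section{Bounds on the Borel Plane from Supermatrices}\label{sec:bounds}

This section proves the following estimate, which uses neither (H1) nor (H2).

\begin{proposition}\label{prop:off}
The function $\CB(\zeta,N)$ continues holomorphically to the complement of the cuts $\pm[1,\infty)$, and is entire in $N$. If $|\zeta|\le2$ and $\zeta$ is at distance at least $\eta\in(0,\frac12]$ from the cuts, then
\begin{equation}
\log|\CB(\zeta,N)|\le(1+|N|)\,\Lambda(\eta),\qquad \Lambda(\eta)=\exp\big(C\log^2(1/\eta)\big).
\end{equation}
\end{proposition}

\subsection{Differentiating with Respect to $N$}

Let $E_N$ be the normalized expectation with weight $\e^{-n|X|^2/2}$, where $n$ will be the order of perturbation theory. Consider supermatrices of size $(N+a|a)$,
\begin{equation}
\mathbb X_i=\begin{pmatrix}P_i&0\\0&\ii Q_i\end{pmatrix}+\Psi_i .
\end{equation}
Here $P_i,Q_i$ are hermitian, and $\Psi_i$ is block off-diagonal with independent Grassmann entries. There are $D=da(N+a)$ pairs of these. Let $\mathbb E$ be the normalized expectation with weight $\exp(-\frac n2\sum_i\Str\mathbb X_i^2)$. These are ``ordinary'' supermatrix integrals in the terminology of \cite{MSS}, so no principal values occur. For $y,y'\in[0,1]^a$ put
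\begin{gather}
\sY=\operatorname{diag}(1_N,y\,|\,y'),\qquad \mathbb X^\sY=\sY^{1/2}\,\mathbb X\,\sY^{1/2},\\
\CD_af=\int_{[0,1]^a}\big(\partial_{y_1}\cdots\partial_{y_a}f\big)\big|_{y'=y}\,\dd y .
\end{gather}

\begin{lemma}\label{lem:super}
Let $N\ge r\ge0$. Let $\Phi$ be a polynomial in traces of nonempty words, and in the entries of their upper-left $r\times r$ corners. Then $E_N\Phi$ is a polynomial in $N$ and, with traces read as supertraces on the right,
\begin{equation}
\partial_N^a\,E_N\Phi(X)=\CD_a\,\mathbb E\,\Phi(\mathbb X^\sY).
\end{equation}
The same holds if the corner of $X$ is held fixed.
\end{lemma}

\begin{proof}
The graded Wick theorem \cite{AM,DE} expands both expectations over the same ribbon graphs. A closed index loop of length $k\ge1$ has weight $N$ on the left, and $p_k=\Str\sY^k=N+\sum_j(y_j^k-y_j'^k)$ on the right. Index lines confined to the corner do not see $\sY$. On polynomials in the $p_k$ one has $\partial_{y_j}=\sum_kky_j^{k-1}\partial_{p_k}$. At $y'=y$ all $p_k$ equal $N$, so the integrals produce $(\sum_k\partial_{p_k})^a=\partial_N^a$.
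\end{proof}

If $f$ has degree at most $m$ in each variable, Markov's inequality for polynomials gives
\begin{equation}\label{eq:markov}
|\CD_af|\le(2m^2)^a\sup_{[0,1]^{2a}}|f| .
\end{equation}

We also need a norm on the Grassmann algebra. Let it act on itself by left multiplication, with the monomials in the entries of $\sqrt n\,\Psi$ orthonormal, and use the operator norm. The Grassmann expectation $\mathbb E_\Psi$ is then a functional of norm at most $2^D$. A linear form in the entries of $\sqrt n\,\Psi$ has the $\ell^2$ norm of its coefficients. So, with $\|M\|_*^2=\sum_{b,c}\|M_{bc}\|^2$, one has $\|M\Psi_i\|_*\le\|M\|\sqrt{2D/n}$ for numerical matrices $M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:grass}
\big\|\Str(M_1\Psi_{i_1}\cdots M_l\Psi_{i_l})\big\|\le(2D/n)^{l/2}\prod_j\|M_j\|,\qquad l\ge2 .
\end{equation}
For odd $l$ and block-diagonal $M_j$ this supertrace vanishes.

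\subsection{Removing the Planar Diagrams}

Let $\theta=N/n$, and let $\sigma$ be the law of $d$ free semicircular variables of variance $\theta$. Thus $|\sigma(w)|\le(2\sqrt\theta)^{|w|}$ for a word $w$. Set
\[
\delta_w(B)=\Tr w(B)-N\sigma(w),\qquad \phi(\lambda)=\lambda^{-2}F_0(\lambda\theta).
\]
For a noncommutative power series let $\|f\|_R=\sum_w|f_w|R^{|w|}$.

We will use that integrals of polynomials against a Gaussian are invariant under formal changes of variables $X\mapsto X+\sum_j\varepsilon_j\eta_j(X)$. For real Lipschitz $\eta_j$ and small real $\varepsilon_j$ this is the usual formula. Expanding it in $\varepsilon$ extends it to complex formal coefficients. For polynomial $\eta_j$ it follows by integration by parts.

\begin{lemma}\label{lem:transport}
Let $R$ be small, $\theta\le R^3$ and $|\lambda|\le R^{-1/2}$. There are power series $\xi_1,\dots,\xi_d$, holomorphic in $\lambda$ and zero at $\lambda=0$, with $\sum_i\|\xi_i\|_R\le R^2$, such that the following holds. If $B$ is an $N\times N$ tuple with $\|B_i\|\le R/2$ and $\Xi=B+\xi(B)$, then the differential $\xi'(B)$ has norm at most $2R$, and
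\begin{equation}\label{eq:transport}
\det(1+\xi'(B))\,\exp\Big(-\frac n2\sum_i\Tr\Xi_i^2+n\lambda\Tr W(\Xi)\Big)=\exp\Big(-\frac n2|B|^2+n^2\phi+\mathcal Q\Big).
\end{equation}
Here $\mathcal Q=\sum L_{w,w'}\delta_w(B)\delta_{w'}(B)$, with $|L_{w,w'}|\le(R/2)^{-|w|-|w'|}$.
\end{lemma}

\begin{proof}
This is a variant of the fixed-point argument of \cite{GS}. Let $\partial_jw=\sum_{w=w_1X_jw_2}w_1\otimes w_2$. Give tensors the opposite product in the second factor, and the $\ell^1$ norm with radii $(R,R/2)$, in either order. The entries of the matrix $\partial\xi$ have total norm at most $2\sum\|\xi_i\|_R/R$. On the ball $\sum\|\xi_i\|_R\le R^2$, the tensor $L=\operatorname{tr}_d\log(1+\partial\xi)$ therefore has norm at most $4R$, and is $4/R$-Lipschitz in $\xi$. Hence
\[
H(\xi)=\lambda W(X+\xi)-\tfrac12\sum_i\xi_i^2+\theta\,(1\otimes\sigma+\sigma\otimes1)L
\]
has norm $O(R^{7/2})$ and Lipschitz constant $O(R^2)$. Let $h_0$ be its constant term. Deleting the first letter of each word divides norms by $R$. So the equation $\sum_iX_i\xi_i=H(\xi)-h_0$ is solved in the ball by contraction.

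Now $\log\det(1+\xi')=(\Tr\otimes\Tr)L$. Substituting $\Tr w=\delta_w+N\sigma(w)$ gives \eqref{eq:transport}, with $\phi$ replaced by $\phi_1=\theta h_0-\theta^2(\sigma\otimes\sigma)L$. At $\lambda=0$ the linear part of $H$ lowers degrees, so each Taylor coefficient of $\xi$ in $\lambda$ is a polynomial. Changing variables formally,
\[
Z(\lambda/n,N)=\e^{n^2\phi_1}E_N\e^{\mathcal Q}.
\]
Centered Gaussian traces have bounded moments as $n,N\to\infty$ at fixed $\theta$. Take logarithms, divide by $n^2$ and pass to this limit, order by order in $\lambda$. This shows that $\phi_1=\phi$.
\end{proof}

\subsection{The Estimate at Integer $N$}

Let $T_n(x)=\sum_kT_{n,k}x^k$ be the Chebyshev polynomial, and define
\begin{equation}
m_k(N)=\frac{4^k\,k!}{(2k-1)!}\,\tilde z_k(N),\qquad \Theta_n(N)=\sum_{k=1}^nT_{n,k}\,m_k(N).
\end{equation}
Slow growth of $\Theta_n$ says that the $m_k$ behave like moments on $[-1,1]$. The reason it holds is that the numerical part of $\Str W$ is real.

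\begin{lemma}\label{lem:integer}
There are $C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and integers $1\le N\le\epsilon^{28}n$ and $0\le a\le N$ with $aN\le n$,
\begin{equation}
\log|\partial_N^a\Theta_n(N)|\le C\Big(\epsilon^{1/4}n+aN\log\frac1\epsilon+(a+1)\log n\Big).
\end{equation}
\end{lemma}

\begin{proof}
Introduce formal variables $u,v$, and put $\chi=\sqrt{1-v}$ and $\lambda=u/\chi^4$. Let $\CP(s_4,s_2)=s_2^{2n}T_n(4s_4/s_2^2)$. Write $\hat\CP f$ for the value of $\CP(\partial_u/n,\partial_v/n)f$ at $u=v=0$. Differentiating $u^k(1-v)^{-2k}$ gives
\begin{equation}\label{eq:extract}
\hat\CP\,\widetilde Z(\lambda/n,N)=\frac{(2n-1)!}{n^{2n}}\,\Theta_n(N),\qquad \frac{(2n-1)!}{n^{2n}}\ge\frac{(2/\e)^{2n}}{2n}.
\end{equation}
Let $Z_\sY=\mathbb E\exp(n\lambda\Str W(\mathbb X^\sY))$, as a formal series. We claim that, for $f$ holomorphic on $|\lambda|\le\epsilon^{-3}$, and uniformly in $y,y'$,
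\begin{equation}\label{eq:claim}
\big|\hat\CP\big(f\,\e^{-n^2\phi}Z_\sY\big)\big|\le\epsilon^{-C(D+1)}\,\big(2/\e+C\epsilon^{1/4}\big)^{2n}\sup|f| .
\end{equation}
This implies the lemma. Indeed, $F_0(t)=O(t^3)$ gives $|\partial_N(n^2\phi)|\le n$ within distance $1$ of $N$. By Cauchy's estimate, $\partial_N^j\e^{-n^2\phi}=f_j\,\e^{-n^2\phi}$ with $|f_j|\le\e\,j!\,n^j$. Now apply Leibniz's rule to \eqref{eq:extract}, then lemma~\ref{lem:super} and \eqref{eq:markov}, and use $D\le2daN$ and $1/\epsilon\le n$. We prove \eqref{eq:claim} in four steps.

\medskip\noindent\textit{Step 1: change of variables.}
Let $\rho=\epsilon^7$, so that $\theta\le\rho^4$, and use lemma~\ref{lem:transport} with $R=8d\rho$. Let $X$ be the upper-left $N\times N$ block of $P$. Obtain $B_i$ from $X_i$ by moving each eigenvalue outside $[-\rho,\rho]$ to the nearest endpoint, and let $k$ be the total number of eigenvalues moved. Set $S_0=X-B$ and $S=\operatorname{diag}(P-B\oplus0,\ii Q)$, and
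\[
s_2=\tfrac12\sum_i\Str S_i^2\ge0,\qquad s_4=\Str W(S^\sY).
\]
Then $s_4$ is real and $|s_4|\le s_2^2/4$, by the definition of $\omega$.

Make the formal substitution $B+S\mapsto\Xi+\chi S$ in the commuting variables. Its Taylor coefficients in $(u,v)$ are Lipschitz. By \eqref{eq:transport},
\begin{equation}\label{eq:rep}
\e^{-n^2\phi}Z_\sY=\int\dd\mu\;\e^{-\frac n2|B|^2-ns_2}\;\e^{n(us_4+vs_2)}\,\CR(u,v).
\end{equation}
Here $\dd\mu$ is Lebesgue measure on $(P,Q)$ divided by the Gaussian normalization, and
\begin{align*}
\CR&=\chi^{2D}\det\Big(1+\big(\chi(1+\xi')^{-1}-1\big)S_0'\Big)\,\exp\Big(\mathcal Q-n\chi\sum_i\Tr S_{0,i}\Xi_i\Big)\,\mathbb E_\Psi\e^{n\lambda\mathcal C},\\
\mathcal C&=\Str W(\Xi+\chi S^\sY+\Psi^\sY)-\Tr W(\Xi)-\chi^4s_4 ,
\end{align*}
with $S_0'$ the differential of $X\mapsto S_0$.

\medskip\noindent\textit{Step 2: the remainder.}
For fixed $(P,Q)$, the function $\CR$ is holomorphic on
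\[
|u|\le u_0=\frac1{\epsilon(1+s_2)^2},\qquad v\in\Omega=\{\re v\le1-\epsilon,\ |v|\le1/\epsilon\}.
\]
On this set $|\lambda|\le\epsilon^{-3}(1+s_2)^{-2}$, $|\chi|^2\le2/\epsilon$ and $\re\chi\ge|\chi|/\sqrt2$. We bound the factors in turn.

In eigenbases of the $X_i$, the map $S_0'$ multiplies each entry by a divided difference in $[0,1]$. This vanishes unless one of the two eigenvalues was moved. So $S_0'$ has rank at most $2Nk$, and the determinant is at most $(C/\epsilon)^{2Nk}\le\e^{\rho^3nk}$.

Let $\mathcal C_0$ be the numerical part of $\mathcal C$, and $\|S_0\|_1$ the sum of the trace norms. Then $\sum_i\Tr S_{0,i}B_i=\rho\|S_0\|_1$. Sorting words by the number of letters $S$,
\begin{align*}
\re\Big(\lambda\mathcal C_0-\chi\sum_i\Tr S_{0,i}\Xi_i\Big)
&\le|\chi|\,\|S_0\|_1\Big(-\frac\rho{\sqrt2}+C\rho^2+C|\lambda|\rho^3\Big)\\
&\quad+C|\lambda|\big(\rho^2|\chi|^2s_2+\rho|\chi|^3s_2^{3/2}\big)\le\epsilon .
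\end{align*}

By \eqref{eq:grass}, $\|n\lambda(\mathcal C-\mathcal C_0)\|\le C\epsilon^{-4}D$. The $(D+1)$-th power of this element vanishes, so its exponential has norm at most $(\e C\epsilon^{-4})^D$. Altogether,
\begin{equation}\label{eq:Rbound}
|\CR|\le\epsilon^{-CD}\exp\big(\epsilon n+\rho^3nk+\Delta^2\big),\qquad \Delta=\sum_w(4d\rho)^{-|w|}|\delta_w(B)| .
\end{equation}

\medskip\noindent\textit{Step 3: extracting the coefficient.}
Represent $f\CR$ by Cauchy's formula over $|u'|=u_0$ and $v'\in\partial\Omega$, and write
\[
\frac1{(u'-u)(v'-v)}=n^2\iint\e^{-ns_4'(u'-u)-ns_2'(v'-v)}\,\dd s_4'\,\dd s_2' .
\]
Take $s_4'$ on the ray $u's_4'>0$. On the vertical part of $\partial\Omega$ take $s_2'>0$, and put $\hat s=s_2+s_2'$ and $b=u_0|s_4'|$. On the circular part take $v's_2'>0$, and put $\hat s=s_2$ and $b=u_0|s_4'|+|s_2'|/\epsilon$. Applying $\hat\CP$ to $\e^{n(us_4+vs_2)}f\CR$ produces $\CP(s_4+s_4',s_2+s_2')$, times a factor of modulus $\e^{-nb-n(1-\epsilon)(\hat s-s_2)}$.

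We have $|\CP|\le\psi^{2n}$, where $\psi=\max_\pm\big|4s_4\pm\sqrt{16s_4^2-s_2^4}\,\big|^{1/2}$. The function $\psi$ has degree one if $s_4,s_2$ are given weights $2,1$. It is locally H\"older of exponent $1/4$, and equals $s_2$ on the real cone $|s_4|\le s_2^2/4$, $s_2\ge0$. Since $(s_4,\hat s)$ lies in this cone, rescaling by $1+\hat s$ gives
\[
\psi(s_4+s_4',s_2+s_2')\le\hat s+C\epsilon^{1/4}(1+\hat s)(1+b)\le\big(2/\e+C\epsilon^{1/4}\big)\,\e^{(1-2\epsilon)\hat s/2+b/4}.
\]
The integrals over $s_4',s_2',u',v'$ now converge, and
\begin{equation}\label{eq:point}
\big|\hat\CP\big(\e^{n(us_4+vs_2)}f\CR\big)\big|\le C\epsilon^{-2}\big(2/\e+C\epsilon^{1/4}\big)^{2n}\e^{(1-2\epsilon)ns_2}\sup|f\CR| .
\end{equation}

\medskip\noindent\textit{Step 4: the Gaussian integral.}
Insert \eqref{eq:Rbound} and \eqref{eq:point} into \eqref{eq:rep}. The $2D$ real variables outside $X$ give $(2\epsilon)^{-D}$. For an eigenvalue with $|x|>\rho$ one has $\rho^2-2\rho^3+2\epsilon(|x|-\rho)^2\ge\epsilon x^2$. The remaining integral is therefore at most
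\begin{equation}\label{eq:last}
E_N\exp\Big(\frac n2(1-\epsilon)\sum_{|x|>\rho}x^2+\Delta^2\Big)\le E_N\exp\Big(\frac n2\big(1-\tfrac\epsilon2\big)\dist(X,\mathcal K)^2+\Delta^2\Big),
\end{equation}
where $\mathcal K=\{\max_i\|X_i\|\le\epsilon\rho/4\}$. As $E_N\|X_i\|\le C\rho^2$, the set $\mathcal K$ has probability at least $3/4$. By Gaussian isoperimetry, $\dist(X,\mathcal K)>s$ has probability at most $\e^{-ns^2/2}$.

The words with $|w|>N$ contribute at most $2N\sum_{l>N}4^{-l}\le1$ to $\Delta$. For $|w|\le N$, the count \eqref{eq:count} for graphs with one or two vertices gives $E_N|\delta_w(X)|^2\le(C\theta)^{|w|}$. Since $B=X$ on $\mathcal K$, it follows that $\Delta\le2$ with probability at least $1/2$. Moreover $X\mapsto B$ is $1$-Lipschitz, so $\Delta$ has Lipschitz constant at most $\sqrt N/\rho$. Thus $\Delta>2+s$ has probability at most $\e^{-s^2/2\rho^2}$. H\"older's inequality, with exponents $(1-\epsilon/4)^{-1}$ and $4/\epsilon$, now bounds \eqref{eq:last} by $C/\epsilon$. This proves \eqref{eq:claim}.
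\end{proof}

\subsection{From Integer to Complex $N$}

Values at integers do not control a function of large exponential type, but values together with enough derivatives do.

\begin{proof}[Proof of proposition~\ref{prop:off}]
Say that $(\eta,\vartheta)$ is \textit{good} if $\vartheta\le1$ and $|\Theta_n(N)|\le\e^{\eta n}$ for all $n\ge\vartheta^{-3}$ and all complex $|N|\le\vartheta n$. By \eqref{eq:crude} and $\sum_k|T_{n,k}|\le3^n$, some pair $(C_0,1)$ is good. We claim that there are $K,\eta_0>0$ such that
\begin{equation}\label{eq:boot}
(\eta_1,\vartheta_1)\text{ good},\quad \eta\le\min(\eta_0,\eta_1)\quad\Longrightarrow\quad(\eta,\vartheta)\text{ good, where }\vartheta=\vartheta_1\eta^{K\eta_1/\eta}.
\end{equation}

Take a small constant $c$, let $\eta_0=c$, and put
\[
\epsilon=(c\eta)^4,\qquad \varsigma=\frac{c\eta}{\log(1/\eta)},\qquad M=\lceil\vartheta n\rceil,\qquad j=\lfloor\varsigma n/M\rfloor .
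\]
If $K$ is large and $n\ge\vartheta^{-3}$, then $M\le\epsilon^{28}n$, $j\le n^{1/3}\le M$, $j\log n\le\varsigma n$ and $\varsigma n/2\le jM\le\varsigma n$. Lemma~\ref{lem:integer} gives $|\partial_N^a\Theta_n(l)|\le\e^{\eta n/2}$ for $a<j$ and $l=1,\dots,M$.

Let $q(\nu)=\prod_{l=1}^M(\nu-l)^j$. For $|N|=2M$, the residue theorem reads
\[
\Theta_n(N)=\Big(\oint_{|\nu|=\vartheta_1n}-\sum_{l=1}^M\oint_{|\nu-l|=1/2}\Big)\frac{q(N)}{q(\nu)}\,\frac{\Theta_n(\nu)}{\nu-N}\,\frac{\dd\nu}{2\pi\ii}.
\]
We have $|q(N)|\le(3M)^{jM}$. The large circle thus contributes at most $2\e^{\eta_1n}(12\vartheta/\vartheta_1)^{\varsigma n/2}$, which is at most $1$ for large $K$. On the small circles we may replace $\Theta_n$ by its Taylor polynomial of degree $j-1$, and there $|q(\nu)|\ge(M/C)^{jM}$. They contribute at most $C^{\varsigma n}\e^{\eta n/2}$. The maximum principle gives \eqref{eq:boot}.

Apply \eqref{eq:boot} once to reach $\eta_0$, and then halve $\eta$ repeatedly. This yields good pairs with $1/\vartheta\le\exp(C\log^2(1/\eta))$. Since $\deg\Theta_n\le n$, passing from $|N|\le\vartheta n$ to arbitrary $N$ costs at most a factor $\max(1,|N|/\vartheta n)^n\le\e^{|N|/\vartheta}$. For $n<\vartheta^{-3}$ use the pair $(C_0,1)$. So, for all $n$ and $N$,
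\begin{equation}\label{eq:Theta}
\log|\Theta_n(N)|\le\eta n+(1+|N|)\Lambda(\eta).
\end{equation}

Let $\zeta=2z/(1+z^2)$, which maps $|z|<1$ onto the cut plane. The generating function of the $T_n$, and Wallis' integral, give
\[
G(\zeta):=\sum_{k\ge1}m_k\zeta^k=2\,\frac{1+z^2}{1-z^2}\sum_{n\ge1}\Theta_nz^n,\qquad
\CB(\zeta,N)=\frac1{4\pi}\int_0^{2\pi}G(\zeta\cos^2\varphi)\,\dd\varphi .
\]
For $\zeta$ as in the proposition, the segment $[0,\zeta]$ corresponds to $|z|\le1-c\eta$. Use \eqref{eq:Theta} with $c\eta/2$ in place of $\eta$.
\end{proof}

\section{The Leading Singularity}\label{sec:sing}

From now on we assume (H1) and (H2). Fix an even integer $N_0\ge\max_\alpha r_\alpha$, and let
\begin{equation}
\CB^I(\zeta,N)=\sum_{n\ge1}\frac{I_n(N)}{\Gamma(n)}\,\zeta^n=\CJ_N\Big[\frac\zeta{s-\zeta}\Big].
\end{equation}

\begin{proposition}\label{prop:local}
For every $a\ge0$, the function $\partial_N^a(\CB-\CB^I)(\zeta,N_0)$ extends holomorphically across $[1,1+\delta_0)$.
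\end{proposition}

In the next two subsections $a$ is fixed, and constants may depend on it.

It suffices to prove the proposition without the planar subtraction. That is, we may use $z_n$ in place of $\tilde z_n$, and the sequence $I_n^0$ built from $\CI_\alpha$ in place of \eqref{eq:aj}. Indeed, multiplication by the convergent series $\e^{-F_0(\gs N)/\gs^2}=\sum_ke_k(N)\gs^k$ acts on $\CB/\zeta$ as $\sum_ke_k\partial_\zeta^{-k}$, up to an entire function. It acts in the same way on the distributional jump across $[1,1+\delta_0)$, with primitives taken from the left. By \eqref{eq:J}, the jump of $\CB^I/\zeta$ transforms by this same rule.

\subsection{The Nature of the Singularity}

Let $\tau_0=\log(1+\delta_0)$. Call a sequence \textit{regular} if, for large $n$ and some integer $k$, it equals
\begin{equation}
n^k\int_0^{\tau_0}\e^{-n\tau}\psi(\tau)\,\dd\tau+O(n^C\e^{-n\tau_0}).
\end{equation}
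Here $\psi$ must be integrable, analytic on $(0,\tau_0]$, and near $0$ a polynomial in $\log\tau$ whose coefficients are convergent Puiseux series. Division by $n+b$ convolves $\psi$ with $\e^{-b\tau}$. So regular sequences are closed under sums and under multiplication by rational functions of $n$. By Watson's lemma, a regular sequence which for every $K$ is $O(n^{-K})$ along some subsequence has $\psi=0$. Integrating by parts in \eqref{eq:J} shows that $\partial_N^aI_n^0(N_0)/\Gamma(n)$ is regular.

Write $Y=(P,Q)$, and let $U=\Tr W(P^\sY)-\Tr W(Q^\sY)$ be the numerical part of $\Str W(\mathbb X^\sY)$. Compute $\partial_N^az_n(N_0)$ by lemma~\ref{lem:super}, performing the Grassmann integral and the $y$-derivatives. This leaves finitely many Gaussian integrals of $U^{n-j}$ times polynomials. The number of real variables is even, so the radial integrals give $4^n\Gamma(2n+l)$ with $l\in\mathbb Z$. Using Wallis' integral again, $\partial_N^az_n(N_0)/\Gamma(n)$ is a finite sum of terms
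\begin{equation}\label{eq:moments}
(\text{rational function of }n)\times\int_{\mathcal M}\mathsf F^{\,n-j}\,\mathsf q,\qquad \mathsf F=16\,U\cos^2\varphi\in[-1,1].
\end{equation}
Here $\mathcal M=\{|Y|=1\}\times S^1\times[0,1]^a$, $y'=y$, and $\mathsf q$ is a polynomial. Let $b_n^\pm$ be the total contribution of $\pm U>0$. The series $\sum b_n^-\zeta^n$ is holomorphic off $(-\infty,-1]$.

\begin{lemma}
The sequence $b_n^+$ is regular.
\end{lemma}

\begin{proof}
We study the push-forward of $\mathsf q$ under $\mathsf F$. The integral $\int_{\mathsf F>s}\mathsf q$ is a polynomial in globally subanalytic functions of $s$ and their logarithms \cite{CLR}. This gives the required convergent expansion at $s=1$.

It remains to prove analyticity for $\omega'/\omega<s<1$. Consider the analytic vector field
\[
\nabla_{Y,\varphi}\mathsf F+\sum_jy_j(1-y_j)(\partial_{y_j}\mathsf F)\,\partial_{y_j},
\]
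which is tangent to all faces of $\mathcal M$. If it has no zeros over this interval, its normalized flow trivializes $\mathsf F$ analytically, and we are done.

At a zero we have $\cos^2\varphi=1$ and $\nabla_YU=4UY$, with $U>\omega'$. Changing $y_j$ rescales row and column $N+j$ of $P$, and row and column $j$ of $Q$. Hence
\[
y_j\partial_{y_j}U=4U\sum_i\big((P_i^2)_{N+j,N+j}+(Q_i^2)_{jj}\big).
\]
So these rows vanish whenever $y_j<1$, and we may delete them. If $P\ne0$, then $P/|P|$ is a critical point of $\Tr W$ on the sphere, with value $U/|P|^2$. If $Q\neq0$, then $Q/|Q|$ is one with value $-U/|Q|^2$. By (H1), $Q=0$ and $U=\omega$. Thus $\mathsf F=1$.
\end{proof}

\subsection{The Expansion at the Singularity}

Proposition~\ref{prop:local} now follows from the next lemma, since the difference of the two regular sequences will have $\psi=0$.

\begin{lemma}
There is $C$ such that, for every $K\ge6$, along the multiples $n$ of some integer $q$,
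\begin{equation}
b_n^+=\partial_N^aI_n^0(N_0)/\Gamma(n)+O(n^{C-K/3}).
\end{equation}
\end{lemma}

The difficulty is that the number of zero modes depends on $N$. We remove them by an identity that is polynomial in $N$, and can therefore be differentiated.

\begin{proof}
We have $z_n/\Gamma(n)=\nu_nE_N(\Tr W)^n$, with $\nu_n=n^{2n}/(n!\,\Gamma(n))\sim\e^{2n}/2\pi$. Call a term \textit{negligible} if it is $O(n^{C-K/3})$ with $C$ independent of $K$.

\medskip\noindent\textit{Step 1: localization.}
Let $\CO$ be the set of pairs $(P,Q)$ in which one entry is an instanton and the other is zero. By (H1) and (H2), at $\sY=1$ the function $\frac12|Y|^2-\log|U|$ attains its minimum $2$ exactly on $\CO$, and is nondegenerate transversally. Thus, for all $y,y'$,
\begin{equation}\label{eq:local}
\e^{2n-n|Y|^2/2}\,|U|^n\le\exp\Big(-cn\dist(Y^\sY,\CO)^2-\frac n2\big(|Y|^2-|Y^\sY|^2\big)\Big).
\end{equation}
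So the region $\dist(Y^\sY,\CO)\ge n^{-1/3}$ is negligible.

Supertraces of words separate the finitely many orbits in $\CO$. Choose a polynomial $\chi_\alpha$ in traces which equals $1$ to order $K$ at the values taken on $(x_\alpha\oplus0,0)$, and vanishes to order $K$ at those of all other orbits. The Grassmann integral and the $y$-derivatives lower these orders by a bounded amount. Up to negligible terms,
\begin{equation}\label{eq:chi}
b_n^+=\sum_\alpha\nu_n\,\partial_N^aE_N\big[\chi_\alpha(\Tr W)^n\big]_{N=N_0}.
\end{equation}

\medskip\noindent\textit{Step 2: gauge fixing.}
Choose a real polynomial $\varpi$ which vanishes to order $K$ at $0$, and equals $1$ to order $K$ at plus and minus every eigenvalue of every $\sum_ix_{\alpha,i}^2$. Put $\Pi=\varpi(\sum_iX_i^2)$. Fix $\alpha$, let $k=n/q$, and let $\Pi_{[r]}$ be the $r\times r$ corner of $\Pi$.

The function $\det\Pi_{[r]}^k$ is the highest-weight matrix element of the representation with rectangular diagram $(k^r)$. Averaging over conjugation, Schur's lemma gives
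\begin{equation}\label{eq:gauge}
E_N\big[\chi_\alpha(\Tr W)^ns_{(k^r)}(\Pi)\big]=s_{(k^r)}(1_N)\;E_N\big[\chi_\alpha(\Tr W)^n\det\Pi_{[r]}^k\big],
\end{equation}
where $s_{(k^r)}$ is the Schur function and
\begin{equation}\label{eq:dim}
s_{(k^r)}(1_N)=\prod_{i=0}^{r-1}\frac{\Gamma(N-i+k)\,\Gamma(r-i)}{\Gamma(N-i)\,\Gamma(r-i+k)} .
\end{equation}
Both sides of \eqref{eq:gauge} are polynomials in $N$.

We check that inserting $s_{(k^r)}(\Pi)$ changes \eqref{eq:chi} negligibly. By the Jacobi--Trudi formula, it is an $r\times r$ determinant of complete symmetric functions $h_l(\Pi)$. These are the Taylor coefficients of $\operatorname{sdet}(1-z\Pi)^{-1}$. Let $\Pi_0$ be the numerical part of $\Pi(\mathbb X^\sY)$, which is hermitian. Cauchy's estimate gives
\[
\|s_{(k^r)}(\Pi)\|\le C_K\,n^C(1+|Y|)^{C_K}\max(1,\|\Pi_0\|)^{rk},
\]
and $\det\Pi_{[r]}^k$ obeys the same bound. Also $\log\max(1,\|\Pi_0\|)\le C_K\dist(Y^\sY,\CO)^2$. We fix $q$ so large that \eqref{eq:local} absorbs this growth. Neighborhoods of the other orbits are then negligible because of $\chi_\alpha$.

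Within $n^{-1/3}$ of the orbit of $x_\alpha$, we have $\Pi^2-\Pi=O(n^{-K/3})$. This is because $\varpi^2-\varpi$ is divisible by the $K$-th power of the minimal polynomial of $\sum_ix_{\alpha,i}^2\oplus0$. Applying the same argument to $\varpi'$ gives $\Str\Pi=r+O(n^{-K/3})$. Hence $\Str\Pi^j=r+O(n^{1-K/3})$ for $j\le2n$. Each $h_l$ is a polynomial in these power sums with positive coefficients, and is $O(n^r)$ when they all equal $r+1$. Therefore
\begin{equation}\label{eq:schur}
s_{(k^r)}(\Pi)=1+O(n^{C(r)-K/3}),
\end{equation}
where $C(r)$ only depends on $r$. By \eqref{eq:markov}, the insertion is negligible.

\medskip\noindent\textit{Step 3: Laplace's method commutes with $\partial_N$.}
Consider the supermatrix version of the last expectation in \eqref{eq:gauge}. On the orbit of $x_\alpha\oplus0$, the matrix $\Pi$ is a projector of rank $r$, and $\det\Pi_{[r]}=1$ only if the instanton lies in the corner. By \eqref{eq:local}, we may restrict to a small neighborhood of $\{x\oplus0:x\in\mathrm U(r)\cdot x_\alpha\}$, with an error which is negligible together with its $y$-derivatives.

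Hold the corner $x$ fixed, and expand
\[
\log\Str W+q^{-1}\log\det\Pi_{[r]}
\]
in all the other variables. There is no linear term. The quadratic term $\mathsf H$ is the graded sum over columns of $\sY_{bb}\,v_b^*M(x)v_b$, with $M(x)$ hermitian.

At $x_\alpha$ we have $1-M=H_1+H'/q$, where $H'$ is the Hessian of $-\log\det\Pi_{[r]}$. Since $\Pi$ is a projector to order $K$, we have $H'\ge0$, and $H'$ is positive on the directions that rotate the instanton out of the corner. By (H2) these directions form $\ker H_1$. So $1-sM(x)>0$ for $s\in[0,1]$ and $x$ near the orbit.

Laplace's method in the other variables therefore applies uniformly in $x,y,y'$, and may be differentiated in $y$. The coefficient of $n^{-l}$ is the value at $s=1$ of a unit-variance Gaussian expectation
\[
\mathbb E\big[\e^{s\mathsf H}\,\Phi_l\big],
\]
where $\Phi_l$ is a polynomial as in lemma~\ref{lem:super}, independent of the size. For ordinary matrices, Wick's theorem evaluates this as $\det(1-sM(x))^{r-N}$ times a polynomial in $N$. The identity $\CD_a=\partial_N^a$ holds for each Taylor coefficient in $s$, by lemma~\ref{lem:super}. By analyticity it holds at $s=1$.

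The remaining integral over $x$ is an ordinary Laplace integral, with $N$ as an analytic parameter. Including \eqref{eq:dim}, we obtain a series
\begin{equation}\label{eq:shape}
\frac{\kappa_1^N\,n^{\beta}}{\prod_{i<r}\Gamma(N-i)}\sum_{l\ge0}\frac{\mathsf e_l(N)}{n^l},\qquad \kappa_1>0,\quad\mathsf e_l\text{ polynomials}.
\end{equation}
Its termwise $a$-th derivative at $N_0$ gives the $\alpha$-th term of \eqref{eq:chi}, up to negligible errors.

\medskip\noindent\textit{Step 4: comparison.}
The part of $I_n^0(N)/\Gamma(n)$ coming from $\alpha$ also has an expansion of the form \eqref{eq:shape}, locally uniformly in $N$. Let $N\ge r$ be any integer. Insert into \eqref{eq:gauge} an invariant cutoff around the orbit, so small that the growth of $\|\Pi\|^{rk}$ is absorbed for our $q$. This is possible because $\|\Pi\|\le1+O(\dist^K)$. Then $\nu_n$ times the right side has the expansion \eqref{eq:shape}. By \eqref{eq:schur} and \eqref{eq:lipatov}, the left side gives the instanton expansion for $l<K/3-C(r)$.

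Two functions of the form $\kappa^N\times$ polynomial, with $\kappa>0$, which agree at all large integers are identical. So these coefficients agree as functions of $N$, and so do their derivatives at $N_0$.
\end{proof}

\subsection{Uniformity in $N$}

We use Levinson's theorem in Domar's form \cite{Domar}. \textit{Let $M$ be decreasing, with $\int_0\log^+M(\eta)\,\dd\eta<\infty$. Then the subharmonic functions on a rectangle which satisfy $u(\zeta)\le M(|\im\zeta|)$ are uniformly bounded above on each compact subset.}

\begin{proof}[Proof of theorem~\ref{thm:N}]
By proposition~\ref{prop:local}, the functions
\[
u_a(\zeta)=\frac1{a+1}\log\big|\partial_N^a(\CB-\CB^I)(\zeta,N_0)\big|
\]
are subharmonic on the square $|\re\zeta-1|,|\im\zeta|<\delta_0$. Use proposition~\ref{prop:off}, the bound \eqref{eq:Jbound}, and Cauchy's estimate on $|N-N_0|=a+1$. They give $u_a(\zeta)\le C\Lambda(|\im\zeta|)$, with $C$ independent of $a$. Since $\log\Lambda$ is integrable, $u_a\le C$ on $|\zeta-1|\le\delta_0/2$. Summing the Taylor series in $N$, we find that $\CB-\CB^I$ is holomorphic in this disk, and bounded by $C\e^{C|N|}$.

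By \eqref{eq:crude}, $\CB(\zeta,N)=\CB(-\zeta,-N)$, which gives the corresponding statement at $\zeta=-1$. Away from $\pm1$, use proposition~\ref{prop:off} and \eqref{eq:Jbound} directly. Thus
\[
\CB(\zeta,N)-\CB^I(\zeta,N)-\CB^I(-\zeta,-N)
\]
is holomorphic and bounded by $C\e^{C|N|}$ on $|\zeta|\le1+\delta_0/4$. Cauchy's estimate proves the theorem, with $\delta=\delta_0/4$.
\end{proof}

\subsection{The 't~Hooft Limit}

\begin{proof}[Proof of theorem~\ref{thm:genus}]
At fixed $t$, write $\widetilde Z=\sum_k\widetilde Z_k(t)\gs^k$, so that $\widetilde Z_k=\sum_ht^h[N^h]\tilde z_{k+h}$. Let $k=2g-2$. The error in theorem~\ref{thm:N} contributes at most
\[
C\sum_h\frac{(C|t|)^h\,\Gamma(k+h)}{h!\,(1+\delta)^{k+h}}=\frac{C\,\Gamma(k)}{(1+\delta-C|t|)^k}.
\]
As $k$ is even, the instanton and the anti-instanton contribute equally.

Let $J(\gs,N)=\CJ_N[\e^{-s/\gs}]$, so that $I_n=\int_0^\infty J\,\gs^{-n-1}\dd\gs$. By \eqref{eq:Jbound}, $|J(\gs,t/\gs)|\le C\e^{-0.9/\gs}$ for all small complex $t$. We may thus sum over $h$ under the integral, and get the dispersion relation
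\begin{equation}\label{eq:disp}
\widetilde Z_k(t)=2\int_0^\infty J(\gs,t/\gs)\,\frac{\dd\gs}{\gs^{k+1}}+O\Big(\frac{\Gamma(k)}{(1+\delta/2)^k}\Big).
\end{equation}
The complement of the window $1/(10k)\le\gs\le10/k$ contributes $O(2^{-k}\Gamma(k))$.

Inside the window put $N=t/\gs$ and $j_0=\lfloor ck\rfloor$, with $c$ small and independent of $t$. We make three replacements in \eqref{eq:J}.
\begin{itemize}
\item Drop the terms with $j>j_0$. By \eqref{eq:term} this costs $C^{1+|N|}\e^{-1/\gs}2^{-j_0}$.
\item Extend the other integrals to $\tau=\infty$, which turns them into the terms of \eqref{eq:aj}. Since $j+|\beta|\le\delta_0/2\gs$, this costs $C^{1+|N|}\e^{-(1+\delta_0)/\gs}$.
\item Replace $\sum_{j\le j_0}a_j\gs^j$ by $\exp\sum_{\ell\le j_0}c_\ell(N)\gs^\ell$. By \eqref{eq:expbound} and Cauchy's estimate at radius $2\gs$, the two differ by at most $\e^{|N|+2}2^{-j_0}$. The prefactor obeys $|p(N)\gs^{-\beta}|\le k^C\e^{Ck|t|\log(1/|t|)}$.
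\end{itemize}
For small $t_0$, the total error is $O(\e^{-(1+c')/\gs})$, with $c'>0$ independent of $t$. All actions in the theorem tend to $1$ as $t\to0$. After decreasing $t_0$, every error so far is exponentially smaller than the one in \eqref{eq:main}.

What remains is holomorphic in $\gs$. The bound in lemma~\ref{lem:sector} shows that the truncated exponent is asymptotic to its formal expansion at fixed $t$. For $|\arg t|\le\pi/2$, Stirling's series applies in a sector around $\gs>0$. So the $\alpha$-th term has the uniform expansion
\[
\frac1{2\pi}\,\gs^{1/2}\,\e^{-A_\alpha(t)/\gs}\;\widetilde Z\;\sum_l\mu_{\alpha,l}(t)\,\gs^l .
\]
For $\pi/2<\arg t\le\pi$, the reflection formula multiplies Stirling's series for each $1/\Gamma(N-i)$ by $1-\e^{2\pi\ii N}$. This gives the stated $r_\alpha+1$ terms. In each term, rotate the window onto the ray through its action, which is nearly real. The connecting arcs contribute $O(2^{-k}\Gamma(k))$. Termwise integration yields \eqref{eq:main} for $\widetilde Z_k$, with $\widetilde Z\sum_l\mu_{\alpha,l}\gs^l$ in place of $\sum_l\mu_{\alpha,l}\gs^l$.

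Finally, $F_g=[\gs^k]\log\widetilde Z$. Let $\mathsf A$ be the least modulus of an action, so that $|\widetilde Z_k|\le C\,\Gamma(k-\frac12)\mathsf A^{-k}$. The standard estimate for analytic functions of a factorially divergent series \cite{Bender} reads
\[
[\gs^k]\log\widetilde Z=\sum_{i<K}\widetilde Z_{k-i}\,[\gs^i]\widetilde Z^{-1}+O\big(\Gamma(k-\tfrac12-K)\,\mathsf A^{-k}\big).
\]
This cancels the extra factor $\widetilde Z$, and proves the theorem.
\end{proof}

\section{Examples and Checks}\label{sec:examples}

Condition (H1) can be checked without classifying all critical points.

\begin{lemma}\label{lem:gap}
Assume {\rm(H2)}. Suppose that, among tuples of self-adjoint Hilbert--Schmidt operators on $\ell^2$, the equality $|\Tr W(X)|=\omega|X|^4$ holds only for multiples of conjugates of the $x_\alpha\oplus0$. Then {\rm(H1)} holds.
\end{lemma}

\begin{proof}
Take critical points on the spheres $|X|^2=4A_0$, with $|\Tr W(X)|\to A_0$. Conjugate them so that $\sum_iX_i^2$ is diagonal and decreasing. Its $m$-th entry is at most $4A_0/m$, so a subsequence converges in operator norm, and hence in Schatten $4$-norm. The limit has $|\Tr W|=A_0$. It thus has full norm and is an instanton, and the convergence holds in Hilbert--Schmidt norm.

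Rescale by factors tending to $1$, to get critical points of $V$. After padding with zeros, write each one as $x+Y$, where $x$ is the nearest instanton. Then $Y$ is normal to the orbit, and $0=V''(x)Y+O(|Y|^2)$ uniformly in the size. By \eqref{eq:hess} and (H2), $|V''(x)Y|\ge c|Y|$, also uniformly. So eventually $Y=0$.
\end{proof}

\subsection{Lattice Matrix Field Theories}

Take $W=\sum_m(\ell_m\cdot X)^4$, for finitely many vectors $\ell_m\in\mathbb R^d$. This is hermitian matrix $\phi^4$ theory on a finite set of sites, with covariance $\ell_m\cdot\ell_{m'}$. It includes Potts models on four-valent maps. Suppose that the global maxima of the scalar function $\sum_m(\ell_m\cdot e)^4$ on the unit sphere of $\mathbb R^d$ are nondegenerate. This holds, for example, when the covariance is close to a multiple of the identity, and so on any finite lattice at large mass.

Let $G_{ij}=\Tr X_iX_j$. Then $0\le\Tr W\le\sum_m(\ell_m^TG\ell_m)^2$, and the right side is convex in $G$. At a maximum, every unit vector in the range of $G$ maximizes the scalar function, so $G$ has rank one. Equality then forces $X$ to have rank one. Thus the instantons are the scalar ones, $x_\alpha\in\mathbb R^d$. With $\mathsf K=4\sum_m(\ell_m\cdot x_\alpha)^2\ell_m\ell_m^T$, one finds
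\[
H_0=1-3\mathsf K,\qquad H_1=1-\mathsf K .
\]
Here $\mathsf Kx_\alpha=x_\alpha$, and the other eigenvalues of $\mathsf K$ are below $1/3$. So (H2) holds, and (H1) follows from lemma~\ref{lem:gap}. Theorem~\ref{thm:genus} applies, with
\begin{equation}
A_\alpha(t)=A_0+t\left(\log\frac{t\,\det'(1-\mathsf K)}{4A_0}-1\right)+O(t^2).
\end{equation}

\paragraph{The One-Matrix Model:}
For $W=\lambda X^4/24$ with $\lambda>0$ there are two instantons, and \eqref{eq:action} gives
\begin{equation}
A(t)=\frac3{2\lambda}+t\Big(\log\frac{\lambda t}6-1\Big)+O(t^2),\qquad 2\mu_0(t)=\frac{\lambda\sqrt t}{6\sqrt\pi}\,\big(1+O(t)\big).
\end{equation}
These agree with the small-$t$ expansions of the action and of the one-loop amplitude obtained from the spectral curve in \cite{MSW,MSS}.

\subsection{The Massive Yang--Mills Matrix Model}

Take $d=3$ and $W=-\frac14\sum_{i,j}[X_i,X_j]^2$. No large $N$ solution of this model is known. In an eigenbasis of $X_i$, with eigenvalues $\lambda_b$,
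\[
|[X_i,X_j]|^2=\sum_{b,c}(\lambda_b-\lambda_c)^2|(X_j)_{bc}|^2\le2|X_i|^2|X_j|^2 .
\]
Hence $0\le\Tr W\le\frac13|X|^4$. Equality forces the $X_i$ to have equal norms, to be supported on one two-plane, and to anticommute. This argument also applies on $\ell^2$. So $A_0=3/16$, and there are two instantons, both with $r=2$:
\begin{equation}
x_i=\pm\,\sigma_i/\sqrt8 ,
\end{equation}
where $\sigma_i$ are the Pauli matrices. They are the two orientations of the smallest fuzzy sphere.

Let $L_i=[\frac12\sigma_i\oplus0,\,\cdot\,]$, and let $S$ be the spin-one action on the index $i$. On fluctuations normal to the orbit, the Hessian is $1-\frac12L^2+S\cdot L$. Decompose by the spin $l$ of $L$ and the total spin $j$. The modes with $j=l$ are tangent to the orbit, and the others are:
\begin{center}
\begin{tabular}{c|ccc|c}
 & \multicolumn{3}{c|}{$H_0$} & $H_1$\\ \hline
$(l,j)$ & $(0,1)$ & $(1,0)$ & $(1,2)$ & $(\frac12,\frac32)$\\
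eigenvalue & $1$ & $-2$ & $1$ & $9/8$\\
multiplicity & $3$ & $1$ & $5$ & $4$
\end{tabular}
\end{center}
So (H2) and (H1) hold. We have $\det\sum_ix_i^2=9/64$, and the orbit $\mathrm{SO}(3)$ has volume $8\pi^2\,2^{-3/2}$. Thus $\kappa=(8/27)^2$ and $\gamma=\sqrt{\pi/2}$, and
\begin{equation}
A(t)=\frac3{16}+2t\Big(\log\frac{27t}8-1\Big)+O(t^2),\qquad
\mu_0(t)=\Big(\frac{27}8\Big)^4\frac{t^2}{\sqrt{8\pi}}\,\big(1+O(t)\big).
\end{equation}
The sign for which the matrix integral converges is $t<0$. There the term $m=1$ of theorem~\ref{thm:genus} has a real action, and dominates. For small real $t\neq0$ we conclude that, as $g\to\infty$,
\begin{equation}
F_g(t)\sim\frac{\mu_0(t)}\pi\,\frac{\Gamma(2g-\frac52)}{\big(\re A(t)\big)^{2g-\frac52}}\times
\begin{cases}\ \ 2,&t>0,\\-4,&t<0.\end{cases}
\end{equation}
A single tunneling eigenvalue could not produce this growth, since $W$ vanishes on commuting matrices.

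\appendix

\section{On Counting Diagrams}\label{app:count}

The number of connected rooted ribbon graphs with $E\ge1$ edges and genus $g$ is at most
\begin{equation}\label{eq:count}
C^EE^{2g}.
\end{equation}
Indeed, contracting a spanning tree leaves a one-vertex graph with $k\le E$ edges, and can be undone in at most $16^E$ ways. By \cite{HZ}, the number of one-vertex graphs is
\[
\frac{(2k)!}{(k+1)!\,(k-2g)!}\,[x^{2g}]\Big(\frac{x/2}{\tanh(x/2)}\Big)^{k+1}\le C^EE^{2g}.
\]
Summing over matrix labels costs a further $C^E$. This proves $|f_{g,h}|\le C^nn^{2g}$.

\begin{proof}[Proof of lemma~\ref{lem:sector}]
The orbit of $x\oplus0$ fibers over the Grassmannian of $r$-planes in $\mathbb C^N$, with fiber $\mathrm U(r)\cdot x$ of dimension $r^2-1$. So its dimension is $2\beta$. A tangent vector $z$ to the Grassmannian moves $x\oplus0$ by a vector of squared length $2\Tr z^*(\sum_ix_i^2)z$. In the metric $\Tr z^*z$, the Grassmannian has volume $\pi^{r(N-r)}\prod_{i<r}i!/\Gamma(N-i)$. Together with \eqref{eq:hess}, this gives the one-loop factor $p(N)\gs^{-\beta}\e^{-A_0/\gs}$.

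For higher loops, write $X=x\oplus0+Y$ and impose $\sum_i[x_i\oplus0,Y_i]=0$. The Faddeev--Popov ghosts live in the complement of the stabilizer, and have a single-trace cubic vertex. All other vertices are single-trace, and cubic or quartic. The propagators are $\mathrm U(N-r)$-covariant, with coefficients independent of $N$. So each face of a ribbon graph carries either indices in the corner or indices outside it. A graph with $E$ edges and $h$ outside faces has weight $(N-r)^h$, times a number bounded by $C^E$.

The graphs with only outside faces sum to $Z(\gs,N-r)$. Any other connected graph has order $\gs^\ell$, where $\ell$ is the number of edges minus the number of vertices, and $E\le3\ell$. Since it has a corner face, Euler's relation gives $2g\le\ell+1-h$. By \eqref{eq:count}, these graphs contribute at most $C^\ell\ell^{\,\ell+1-h}$ to the coefficient of $\gs^\ell(N-r)^h$, with $h\le\ell+1$. Expanding in powers of $N$ preserves this bound. It also holds for
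\[
\log\frac{Z(\gs,N-r)}{Z(\gs,N)}=\sum_{g,h}f_{g,h}\,\gs^{2g-2+h}\big((N-r)^h-N^h\big),
\]
in which the top power of $N$ cancels. The $c_{\ell,h}$ are the sums of these two contributions.
\end{proof}

\end{document}
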